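# How Many Situated Conditionals Does Causal Reasoning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini, Meyer and Varzinczak introduced situated conditionals, and their minimal closure, to reason about counterfactuals. We ask how many conditionals, of whatever length, minimal closure needs to reproduce the counterfactuals of a recursive Boolean causal model. A query asks for the value of one variable in a situation given by $k$ literals over the model's own variables. For fixed $k$, we show that $O(\varepsilon^{-k})$ conditionals answer all but a fraction $\varepsilon$ of the queries, however large the model is. For small $\varepsilon$ and at least $1/\varepsilon$ variables, this is optimal up to a polylogarithmic factor on most models whose equations are parities. For large $k$ and at least $3k/2$ variables, most parity models need $2^{\Omega(k)}$ conditionals merely to exceed accuracy $1/2$ by a fixed margin, although $k+1$ conditionals reach $1/2$. Both lower bounds allow auxiliary atoms in the knowledge base and any number of tiers of infinite ranks. Under lexicographic closure, by contrast, one conditional per variable answers every query.

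## 1. Introduction

There are two standard ways to evaluate a counterfactual. One ranks the possible worlds and inspects the best worlds that satisfy the antecedent [1]. The other intervenes in a system of causal equations [2]. For recursive systems, the first method can simulate the second [3, 4].

Casini, Meyer and Varzinczak [5] gave a knowledge representation formalism of the first kind, with causal reasoning among their motives. Their *situated conditionals* $\alpha\mid\!\sim_\gamma\beta$ remain informative when the situation $\gamma$ contradicts the agent's beliefs. Their *minimal closure* selects one ranking for each consistent knowledge base, and is decided by polynomially many propositional entailment checks. This leaves open how large the knowledge base has to be.

**Example 1.1.** Mauritius was colonised ($\mathsf c$). It has rats ($\mathsf r$) exactly if it was colonised, and dodos ($\mathsf d$) exactly if it has no rats. The actual world is $\mathsf{cr\bar d}$. Intervening to make $\mathsf d$, $\neg\mathsf r$ or $\neg\mathsf c$ true leads to $\mathsf{crd}$, $\mathsf{c\bar rd}$ and $\mathsf{\bar c\bar rd}$, respectively. Each of these worlds also satisfies the preceding antecedent, so it must be ranked above the preceding world. Three counterfactuals thus force four ranks.

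Such chains depend on getting particular queries right. We study what happens when errors are allowed. For models with $m$ variables and situations with $k$ literals, we prove the following.

- **Short situations (Theorem 4.1).** Fix $k$ and put $\lambda=\min(m,1/\varepsilon)$. Error $\varepsilon$ is always attainable with $O(\lambda^k)$ conditionals. For large $\lambda$, most parity models require $\Omega((\lambda/\ln\lambda)^k)$.
- **Long situations (Theorem 5.1).** Fix $\varepsilon>0$, and let $k$ be large and $m\ge3k/2$. On most parity models, accuracy $1/2+\varepsilon$ requires $2^{\Omega(k)}$ conditionals. These models are described by $O(m^2)$ bits.
- **Lexicographic closure (Proposition 5.1).** Under Lehmann's closure [6], $m$ conditionals answer every query, for every model.

The conclusion of [5] proposes both further tiers of infinite ranks and lexicographic closure as extensions. Our lower bounds survive the first, while the second can save an exponential number of conditionals.

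Two conventions delimit these results. We count conditionals and ignore their length. We also state situations in the vocabulary of the model, as in the example: auxiliary atoms may occur in the knowledge base, but not in the queries.

Section 2 recalls the background, and Section 3 reduces our question to one about rankings. Sections 4 and 5 treat short and long situations. Section 6 discusses related work and Section 7 concludes. The appendix contains the longer proofs.

## 2. Formal background

### 2.1. Situated conditionals and minimal closure

We work over finitely many atoms and fix a number $\tau\ge2$ of *tiers*. An *interpretation* gives each valuation either a rank $\langle t,i\rangle$, where $0\le t<\tau$ and $i\in\mathbb N$, or the rank $\infty$. Within each tier $t$, the numbers $i$ in use form an initial segment of $\mathbb N$. Ranks are ordered lexicographically, with $\infty$ on top.

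**Definition 2.1 (Satisfaction).** The *tier of* $\gamma$ is the least tier containing a model of $\gamma$. The *witnesses* of $\alpha\mid\!\sim_\gamma\beta$ are the lowest models of $\alpha\wedge\gamma$ within that tier. There are none if $\gamma$ has no tier. The conditional is *satisfied* if all its witnesses satisfy $\beta$.

For $\tau=2$ these are the epistemic interpretations of [5], where our ranks $\langle0,i\rangle$, $\langle1,i\rangle$ and $\infty$ are written $\langle\mathtt f,i\rangle$, $\langle\infty,i\rangle$ and $\langle\infty,\infty\rangle$. Larger values of $\tau$ formalise the refinement sketched at the end of that paper.

A *knowledge base* is a finite set of situated conditionals. We assume it to be *consistent*, that is, to have a model whose tier 0 is non-empty. A model is *minimal* if no other model is pointwise below it. For $\tau=2$ the minimal model is unique, and the conditionals it satisfies form the *minimal closure* [5, Section 4]. For larger $\tau$, any minimal model may be used to define the closure.

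### 2.2. Causal models

A *causal model* has Boolean variables $x_1,\dots,x_m$ and equations $x_j=f_j(x_1,\dots,x_{j-1})$. This is a recursive model [2] with its exogenous context fixed. Write $[m]=\{1,\dots,m\}$.

Borrowing a term from Lewis [7], we say that a world $w\in\{0,1\}^m$ has a *miracle* at $j$ if $w_j\ne f_j(w_{<j})$. Each $D\subseteq[m]$ is the set of miracles of exactly one world $s_D$. The first $j$ values of $s_D$ depend only on $D\cap[j]$.

**Definition 2.2 (Intervention and Outcome).** An *intervention* is a word $y\in\{0,1,*\}^m$. Variable $j$ is *free* if $y_j=*$, and *fixed* otherwise. The *size* of $y$ is the number of fixed variables, and $\gamma_y$ is the conjunction of the corresponding literals. The *natural values* $\nu_j(y)$ and the *outcome* $s(y)$ are defined recursively by
$$\nu_j(y)=f_j(s(y)_{<j}),\qquad s_j(y)=\begin{cases}\nu_j(y)&\text{if $j$ is free,}\\ y_j&\text{otherwise.}\end{cases}$$

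A fixed variable is *idle* if $y_j=\nu_j(y)$. In a given model, interventions correspond bijectively to labellings of the variables as free, idle or miracle. We write $y^{j\to a}$ for $y$ with its $j$th letter replaced by $a$.

A *parity model* has equations $x_j=c_j+\sum_{i<j}a_{ji}x_i$ modulo 2. Its *matrix* $A=(a_{ji})_{i<j}$ defines a graph with an edge from $i$ to $j$ when $a_{ji}=1$. For $F\subseteq[m]$ and $i<j$, let $b^F_{ji}$ be the parity of the number of paths from $i$ to $j$ with all inner vertices in $F$. Put $b^F_{ji}=0$ for $i\ge j$.

**Lemma 2.1.** *In a parity model, the interventions $y$ with free set $F$ satisfy*
$$\nu_j(y)=c^F_j+\sum_{i\notin F}b^F_{ji}\,y_i$$
*for suitable constants $c^F_j$. If $A$ is uniformly random, then for each $F$ the bits $b^F_{ji}$, $i<j$, are independent and uniform.*

*Proof.* The formula follows by substituting the equations of the free variables. Moreover, $b^F_{ji}$ is $a_{ji}$ plus a polynomial in entries $a_{j'i'}$ with $j'-i'<j-i$. Hence $A\mapsto(b^F_{ji})_{i<j}$ is a bijection. ∎

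## 3. Causal queries

Fix a causal model. A knowledge base for it may use the atoms $x_1,\dots,x_m$ and any others.

**Definition 3.1 (Query and Accuracy).** For $1\le k<m$, a *$k$-query* is a pair $(y,i)$, where $y$ has size $k$ and $i$ is free in $y$. Let $\beta$ be the literal on $x_i$ that holds in $s(y)$. A knowledge base *answers* the query if its minimal closure contains $\top\mid\!\sim_{\gamma_y}\beta$ but not $\top\mid\!\sim_{\gamma_y}\neg\beta$. Its *$k$-accuracy* is the fraction of $k$-queries that it answers.

It is easier to work directly with orders on worlds.

**Definition 3.2 (Ranking).** A *ranking* is a map $r$ from $\{0,1\}^m$ to a linearly ordered set. For an intervention $y$, let $r(y)$ be the least rank of a model of $\gamma_y$. The models attaining it are the *minimisers* of $y$. The ranking *answers* $(y,i)$ if every minimiser $w$ has $w_i=s_i(y)$. It *solves* $y$ if $s(y)$ is the only minimiser, that is, if it answers $(y,i)$ for every free $i$.

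**Proposition 3.1.**

1. *For every knowledge base with $n$ conditionals, some ranking with at most $n+2$ values answers all the queries that the knowledge base answers.*
2. *For every ranking with $R\ge2$ values, some knowledge base with $R-1$ conditionals answers the same queries.*

*Proof.* (1) Let $L_1,\dots,L_h$ be the non-empty layers of the minimal model, other than $\infty$, in increasing order of rank. For each $a<h$ we lower the model slightly. By minimality some conditional then fails, so it must have gained a witness.

If $L_a$ and $L_{a+1}$ lie in the same tier, merge them and close the gap. No situation changes tier. A conditional gains a witness only if it already had witnesses in $L_a$.

Otherwise, make $L_{a+1}$ a new top layer of the tier of $L_a$, and close the gap. If $\gamma$ changes tier, the witnesses of $\alpha\mid\!\sim_\gamma\beta$ are now the models of $\alpha\wedge\gamma$ in $L_{a+1}$, and these were witnesses before. So a conditional gains a witness only if it had none and its situation had the tier of $L_a$.

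Different values of $a$ therefore yield different conditionals, and $h\le n+1$. Let $r(w)$ be the least rank, possibly $\infty$, of a valuation extending $w$. If the knowledge base answers $(y,i)$, then $\gamma_y$ has a tier, and the minimisers of $y$ are the restrictions of the witnesses. Hence $r$ answers $(y,i)$.

(2) Let the values be $0,\dots,R-1$, and let $\varphi_a$ characterise the worlds of rank at least $a$. Take
$$\varphi_1\mid\!\sim_\top\bot,\qquad \varphi_a\mid\!\sim_{\varphi_a}\neg\varphi_{a+1}\quad(1\le a\le R-2).$$
Placing rank 0 at $\langle0,0\rangle$ and rank $a\ge1$ at $\langle1,a-1\rangle$ gives a model. In any model, tier 0 contains no $\varphi_1$-world, and a $\varphi_{a+1}$-world in tier 1 lies strictly above some $\varphi_a$-world. By induction on $a$, the model just described is the least one. ∎

Whenever witnesses exist, they are the lowest models of $\alpha\wedge\gamma$ overall. Part (1), and with it our lower bounds, therefore also holds if the literals of a query may be divided between premise and situation.

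An *instance* is a parity model together with a ranking. A random instance is *uniform* if its matrix is uniformly distributed. Its constants and its ranking may depend on the matrix and on further randomness.

**Lemma 3.1 (Restriction).** *Take an instance and a set $V\subseteq[m]$, and prescribe the letters of $y$ outside $V$. Suppose that these letters are all $*$, or that $V$ is an interval. Then there is an instance on $V$, with no more rank values, such that for every $y_V$:*

- *the rank of $y_V$ is $r(y)$;*
- *the outcome and the minimisers of $y_V$ are the restrictions of those of $y$.*

*For each such prescription, a uniform random instance restricts to a uniform random instance.*

*Proof.* Give $w\in\{0,1\}^V$ the rank of the intervention consisting of $w$ and the prescribed letters. This yields the required ranks and minimisers. If the prescribed letters are all $*$, use the equations of Lemma 2.1 with $F=[m]\setminus V$. If $V$ is an interval, keep the equations of $V$ and substitute the outcome values of the earlier variables, which do not depend on $y_V$. The new matrix is a submatrix of $(b^F_{ji})$ in the first case and of $A$ in the second. ∎

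## 4. Short situations

Listing the outcomes of all interventions of size $k$ takes about $m^k$ ranks. Once errors are allowed, the dependence on $m$ disappears, but the exponent $k$ remains.

**Theorem 4.1.** *Let $1\le k<m$, $0\le\varepsilon<1$ and $\lambda=\min(m,1/\varepsilon)$.*

1. *Every causal model with $m$ variables has a knowledge base with at most $(3k^2\lambda)^k$ conditionals and $k$-accuracy at least $1-\varepsilon$.*
2. *There is a constant $C_k$, depending only on $k$, such that the following holds if $\lambda\ge C_k$. For all but a fraction $1/\lambda$ of the parity models with $m$ variables, every knowledge base with $k$-accuracy at least $1-\varepsilon$ has at least*
$$\Big(\frac{\lambda}{C_k\ln\lambda}\Big)^k$$
*conditionals.*

### 4.1. The construction

The idea is to suppress the effects of a miracle on nearby variables, while keeping its true effects on distant ones. Nearby miracles can then share a rank.

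*Proof of Theorem 4.1(1).* Split $[m]$ into $B=\min(m,\lceil k^2/\varepsilon\rceil)$ consecutive blocks of size at most $\lceil m/B\rceil$. Call $D\subseteq[m]$ *sparse* if $|D|\le k$ and $D$ meets each block at most once.

For sparse $D$, define a world $w_D$ block by block. Given a block $J$, let $D^-$ be the part of $D$ in earlier blocks, and call the restriction of $s_{D^-}$ to $J$ the *baseline*. On $J$, let $w_D$ be the baseline with the variable in $D\cap J$, if any, flipped.

Thus $w_D$ agrees with $s_D$ on $D$ and on every block that misses $D$. Distinct sparse sets give distinct worlds, since they have the same baseline in the first block where they differ.

Rank $w_D$ by the vector in $\{0,1\}^B$ that records which blocks meet $D$. Order these vectors lexicographically, with the first block most significant. Give all other worlds one top rank.

Suppose that the fixed variables of an intervention $y$ of size $k$ lie in distinct blocks, and let $s(y)=s_D$. Then $D$ is sparse and $w_D$ satisfies $\gamma_y$. Suppose $w_{D'}$ also satisfies $\gamma_y$, with $D'\ne D$, and consider the first block in which $D$ and $D'$ differ. If $D$ contained a variable $j$ of this block, then $y_j$ would differ from the common baseline. This would force $j\in D'$, and the two sets would agree on the block. So $D$ misses the block and $D'$ meets it, and $w_{D'}$ has the higher rank.

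Hence $w_D$ is the only minimiser of $y$, and a query is answered whenever its $k+1$ variables lie in distinct blocks. If $B=m$, this is always so. Otherwise two distinct random variables share a block with probability at most $1/B$, and the error is at most $\binom{k+1}2/B\le\varepsilon$. By Proposition 3.1, the number of conditionals needed is at most
$$\sum_{j\le k}\binom Bj\le(B+1)^k\le(3k^2\lambda)^k.\qquad∎$$

### 4.2. The lower bound

Call a family of $k$-element sets *separated* if, for any distinct members $D$ and $D'$, the worlds $s_D$ and $s_{D'}$ differ somewhere on $D$.

We use the sunflower lemma [8]. It states that a family of more than $k!(p-1)^k$ sets of size $k$ contains $p$ sets whose pairwise intersections all equal one set, the *kernel*. The parts of these sets outside the kernel are their *petals*.

**Lemma 4.1.** *Let $\ell>k$ and $h=\lceil2^{k+1}(k+1)\ln\ell\rceil+1$. In a parity model with $\ell$ variables and a uniformly random matrix, with probability at least $1-\ell^{-2}$, every separated family has at most $k!(2^kh)^k$ members.*

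*Proof.* By linearity, $s_D=s_\emptyset+\sum_{i\in D}g_i$, where $g_i(i)=1$ and $g_i(j)=b^{[\ell]}_{ji}$ for $j\ne i$. By Lemma 2.1, the bits $g_i(j)$ with $i<j$ are independent and uniform.

A larger separated family contains a sunflower with $2^kh$ members. Among them are $h$ sets $D_1,\dots,D_h$ whose worlds agree on the kernel. Their petals $P_1,\dots,P_h$ are non-empty and disjoint. Number them so that their least elements satisfy $i_1<\dots<i_h$. For $a<b$, separation requires one of the bits
$$s_{D_a}(j)+s_{D_b}(j)=\sum_{i\in P_a\cup P_b}g_i(j),\qquad j\in P_b,$$
to be non-zero.

The sum indexed by $(a,b,j)$ contains the random bit $g_{i_a}(j)$, which occurs in none of the other sums. For a given sunflower, the sums are therefore independent and uniform. A union bound over the sunflowers gives probability at most
$$\ell^{kh}(1-2^{-k})^{h(h-1)/2}\le\ell^{-h}\le\ell^{-2}.\qquad∎$$

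*Proof of Theorem 4.1(2).* Put $\ell=\lfloor\lambda/2^{k+2}\rfloor$. For large $\lambda$ we have $\ell>k$ and $2\ell^{-2}\le1/\lambda$. For each set $V$ of $\ell$ variables, restrict the model to $V$, leaving the other variables free. Call $V$ *typical* if the restricted model satisfies the conclusion of Lemma 4.1. By Lemma 3.1 and Markov's inequality, more than half of the sets $V$ are typical, except for a fraction at most $2\ell^{-2}$ of the models.

Take a model outside this exception, and a ranking with $R$ values and $k$-accuracy at least $1-\varepsilon$. Choose $V$ at random, and then an intervention of size $k$ within $V$. The expected number of unanswered free variables in $V$ is at most $\varepsilon\ell\le2^{-k-2}$. So, for at least half of the sets $V$, the restricted ranking solves all but a fraction $2^{-k-1}$ of these interventions. Fix such a $V$ that is also typical, and work in the restricted instance.

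For each $k$-set $D\subseteq V$, let $y_D$ fix the variables of $D$ to their values in $s_D$. Its outcome is $s_D$. The $y_D$ make up a fraction $2^{-k}$ of the interventions of size $k$, so at least $\frac12\binom\ell k$ of them are solved.

If $y_D$ is solved, no other world with the rank of $s_D$ agrees with $s_D$ on $D$. The solved sets of any one rank thus form a separated family, and
$$R\ge\frac{\binom\ell k}{2\,k!\,(2^kh)^k}.$$
Proposition 3.1(1) now gives the result for a suitable $C_k$. ∎

## 5. Long situations

Theorem 4.1(2) concerns errors that are small in terms of $k$. We now allow almost half of the queries to go unanswered.

Accuracy $1/2$ is cheap. Rank each world by its number of true variables, capped at $k+1$. The reply to every $k$-query is then 'false'. The dual ranking always replies 'true'. One of the two has accuracy at least $1/2$, and each needs only $k+1$ conditionals. Any fixed improvement has an exponential cost.

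**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $k_0$ such that the following holds whenever $k\ge k_0$ and $m\ge3k/2$. For all but a fraction $\varepsilon$ of the parity models with $m$ variables, every knowledge base with $k$-accuracy at least $1/2+\varepsilon$ has at least $2^{ck}$ conditionals.*

When $m=O(k)$, the exponent is optimal up to a constant factor, since no ranking has more than $2^m$ values and the construction of Section 4.1 answers every $k$-query when $\varepsilon=0$.

The proof rests on two lemmas, both proved in the appendix. In their statements, a *random intervention* on $N$ variables is uniform on $\{0,1,*\}^N$ and independent of the instance.

The first lemma uses the fact that an early mistake scrambles the later values. A ranking that beats guessing must therefore often be entirely right on a long interval.

**Lemma 5.1.** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ with the following property, for all sufficiently large $k$ and all $m\ge3k/2$. Suppose that at least a fraction $\varepsilon$ of the parity models with $m$ variables have a ranking with at most $R$ values and $k$-accuracy at least $1/2+\varepsilon$. Then some uniform random instance, with $N\ge\eta k$ variables and at most $R$ rank values, solves a random intervention with probability at least $\eta$.*

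The second lemma says that the rank of an intervention must then reveal something about its first few letters. We write $H$ for entropy and $I$ for mutual information, with natural logarithms [9].

**Lemma 5.2.** *For every $\eta>0$ there are an integer $T$ and a number $\zeta>0$ with the following property. If a uniform random instance $\Theta$ with $N\ge T$ variables and ranking $r$ solves a random intervention $y$ with probability at least $\eta$, then*
$$I\big(r(y);\,y_1,\dots,y_T\mid\Theta\big)\ge\zeta.$$

*Proof of Theorem 5.1.* Suppose that at least a fraction $\varepsilon$ of the models have a knowledge base with at most $n$ conditionals and the stated accuracy. Proposition 3.1 and Lemma 5.1, with $R=n+2$, give a uniform random instance $\Theta$ on $N\ge\eta k$ variables.

For $t=0,T,2T,\dots$ with $t+T\le N$, condition on $y_{\le t}$ and restrict to the interval $\{t+1,\dots,N\}$. By Lemma 3.1, the result is a uniform random instance, independent of $y_{>t}$. It solves $y_{>t}$ whenever $\Theta$ solves $y$. Lemma 5.2 and the chain rule give
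$$\ln(n+2)\ge H(r(y)\mid\Theta)\ge\sum_t I\big(r(y);\,y_{t+1},\dots,y_{t+T}\mid\Theta,y_{\le t}\big)\ge\zeta\lfloor\eta k/T\rfloor.$$
The numbers $\eta$, $T$ and $\zeta$ depend only on $\varepsilon$, so the theorem follows. ∎

### 5.1. Lexicographic closure

Lexicographic closure [6] first ranks ordinary conditionals as rational closure does [10]. A conditional has rank 0 if its premise is consistent with the material versions of all the conditionals. These conditionals are removed, and the process is repeated for ranks $1,2,\dots$. Worlds are then compared by how many conditionals of each rank they violate, starting with the highest rank. This defines a ranking.

**Proposition 5.1.** *Every causal model with $m$ variables has a set of $m$ conditionals, without auxiliary atoms, whose lexicographic ranking solves every intervention.*

*Proof.* Let $\delta_j$ say that there is a miracle at $j$. Take the conditionals
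$$\delta_1\vee\dots\vee\delta_{j+1}\mid\!\sim\neg\delta_j\quad(1\le j<m),\qquad\top\mid\!\sim\neg\delta_m.$$
The material version of the $j$th conditional is equivalent to $\neg\delta_j$. Among the first $j$ conditionals, only the last has a premise consistent with $\neg\delta_1\wedge\dots\wedge\neg\delta_j$. So the $j$th conditional has rank $m-j$, and worlds are ordered lexicographically by $(\delta_1,\dots,\delta_m)$.

A model of $\gamma_y$ other than $s(y)$ first differs from $s(y)$ at a free variable. There it has a miracle and $s(y)$ has none, so its rank is higher. ∎

## 6. Related work

Galles and Pearl [3] compared causal models with closest-world semantics. Halpern [4] proved that recursive models correspond to a subclass of counterfactual structures. These results concern the existence of a suitable order. The order in Proposition 5.1, which postpones miracles as long as possible, follows an idea of Lewis [7].

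For *exact* representation, exponential bounds are essentially known. Liberatore [11] separates lexicographic orders from orders given level by level, by counting their equivalence classes. Proposition 3.1 is the corresponding count for minimal closure. Also, when $k=m-1$, answering every query amounts to satisfying an acyclic CP-net, and such nets can have exponentially long flipping sequences [12]. The equations $x_j=x_1+\dots+x_{j-1}$ give the Klee–Minty cube [13] and force $2^m$ ranks.

These arguments use a single chain of worlds, which involves a vanishing fraction of the queries. We know of no earlier bounds on the number of ranks needed to approximate interventions.

Guruswami, Manokaran and Raghavendra [14] use nearly acyclic digraphs on which orderings with few levels do little better than chance. Theorem 5.1 has a similar flavour, but its queries minimise over whole subcubes and are dictated by the causal model. Emadi [15] proves description-length separations between the levels of Pearl's hierarchy. Our bounds are of a different kind, since a single conditional may be long enough to encode the entire model.

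The appendix adapts three familiar ideas. The first step of Lemma 5.1 is a list-decoding argument for random codes. The influence estimate in Lemma 5.2 is modelled on the one for monotone Boolean functions [16]. Lemma A.1 is an entropy inequality in the spirit of small-set expansion [17].

## 7. Concluding remarks

The number of conditionals that minimal closure needs for approximate causal reasoning is governed by the length of the situations. For fixed length $k$, error $\varepsilon$ costs $\varepsilon^{-k}$ conditionals on large models in the worst case, up to logarithmic factors. For growing $k$, even a fixed advantage over guessing can cost $2^{\Omega(k)}$.

The restriction on the vocabulary of queries is essential. Suppose a query may flag each fixed variable by a fresh atom. Give one top rank to all valuations with an unflagged miracle or more than $k$ flags, and rank the others by their number of flags. Then $k+1$ conditionals answer all $k$-queries. Our lower bounds measure the cost of treating an intervention as an ordinary situation.

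Two gaps remain. We do not know whether the logarithmic factor in Theorem 4.1 can be removed. For fixed accuracy between $1/2$ and $1$, and $m$ much larger than $k$, the worst-case cost lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.

## References

[1] D. Lewis, *Counterfactuals*, Blackwell, 1973.

[2] J. Pearl, *Causality*, Cambridge University Press, 2000.

[3] D. Galles, J. Pearl, An axiomatic characterization of causal counterfactuals, *Foundations of Science* 3 (1998) 151–182.

[4] J. Y. Halpern, From causal models to counterfactual structures, *Review of Symbolic Logic* 6 (2013) 305–322.

[5] G. Casini, T. Meyer, I. Varzinczak, Situated conditional reasoning, *Artificial Intelligence* 319 (2023) 103917.

[6] D. Lehmann, Another perspective on default reasoning, *Annals of Mathematics and Artificial Intelligence* 15 (1995) 61–82.

[7] D. Lewis, Counterfactual dependence and time's arrow, *Noûs* 13 (1979) 455–476.

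[8] P. Erdős, R. Rado, Intersection theorems for systems of sets, *Journal of the London Mathematical Society* 35 (1960) 85–90.

[9] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[10] D. Lehmann, M. Magidor, What does a conditional knowledge base entail?, *Artificial Intelligence* 55 (1992) 1–60.

[11] P. Liberatore, Representing states in iterated belief revision, arXiv:2305.09200, 2023.

[12] C. Boutilier, R. I. Brafman, C. Domshlak, H. H. Hoos, D. Poole, CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements, *Journal of Artificial Intelligence Research* 21 (2004) 135–191.

[13] V. Klee, G. J. Minty, How good is the simplex algorithm?, in: *Inequalities III*, Academic Press, 1972, 159–175.

[14] V. Guruswami, R. Manokaran, P. Raghavendra, Beating the random ordering is hard: inapproximability of maximum acyclic subgraph, in: *Proceedings of FOCS*, 2008.

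[15] S. M. Emadi, The causal description gap: information-theoretic separations across Pearl's hierarchy, arXiv:2605.02177, 2026.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] R. Ahlswede, P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Annals of Probability* 4 (1976) 925–939.

## Appendix A. Proofs

### Proof of Lemma 5.1

All constants in this proof depend only on $\varepsilon$. Choose a parity model uniformly at random. Equip it with a ranking as in the hypothesis if one exists, and with a constant ranking otherwise. Restrict it to a random set of $m'=\lceil3k/2\rceil$ variables, leaving the others free. This gives a uniform random instance on $[m']$.

Let $y$ be an independent, uniformly chosen intervention of size $k$ on $[m']$. Call $y$ *successful* if at least a fraction $(1+\varepsilon)/2$ of its free variables are answered. A random $k$-query within a random set of variables is a random $k$-query of the original model. Hence, for each model covered by the hypothesis, $y$ is successful with probability at least $\varepsilon/2$. Overall it is successful with probability at least $2\delta$, where $\delta=\varepsilon^2/4$.

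*Step 1: successful interventions have few early errors.* Put $t=\lfloor\varepsilon k/4\rfloor$ and $K=\lceil32/\varepsilon^2\rceil$. Suppose that $y$ is successful and that $j\le t$ is free and unanswered. Let $z=y^{j\to1-s_j(y)}$. Some minimiser of $y$ satisfies $\gamma_z$, so every minimiser of $z$ is a minimiser of $y$. Choose one, $w$, in a way that depends only on $z$ and the instance.

Let $F$ be the free set of $z$, and put $F'=F\setminus[t]$. The intervention $y^{j\to s_j(y)}$ has outcome $s(y)$ and differs from $z$ only at $j$. So Lemma 2.1 gives $s_i(y)=s_i(z)+b^F_{ij}$ for $i\in F'$. Write $\omega_i=(-1)^{w_i+s_i(z)}$. Since $w$ agrees with $s(y)$ on every answered variable,
$$\sum_{i\in F'}\omega_i(-1)^{b^F_{ij}}\ge\varepsilon(m'-k)-t\ge\varepsilon k/4.\tag{1}$$

Now fix any $z$ of size $k+1$. The bits $b^F_{ij}$ with $j\le t<i$ are independent and uniform, and $|F'|\le k$. By Hoeffding's inequality and a union bound, the probability that some sign vector $\omega$ satisfies (1) for $K$ different $j$ is at most
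$$2^kk^Ke^{-K\varepsilon^2k/32}\le k^K(2/e)^k.$$
For large $k$, the expected number of pairs $(y,j)$ leading to $z$ is therefore at most $K$. Here we use that $z$ and $j$ determine $y$.

The number of interventions of size $k+1$, divided by the number of size $k$, is $2(m'-k)/(k+1)\le1$. Consequently
$$\mathbb E\big[\mathbf 1_{y\text{ successful}}\cdot\#\{j\le t: j\text{ free and unanswered}\}\big]\le K.$$

*Step 2: an interval without errors.* Take $\lceil K/\delta\rceil$ disjoint intervals in $[t]$, each of length $N=\lfloor t/\lceil K/\delta\rceil\rfloor=\Omega(k)$. For one of them, $J$, the probability that $y$ is successful and has an unanswered free variable in $J$ is at most $\delta$.

Let $G$ be the set of interventions, of any size, whose free variables in $J$ are all answered. This set depends on the instance, and $\Pr[y\in G]\ge\delta$.

*Step 3: releasing the size.* Let $a$ and $b$ count the free and the idle variables of $y$ in $J$. Each has mean $N/3+O(1)$. Each is a sum of $N$ negatively correlated indicators, so its variance is at most $N$. By Chebyshev's inequality there is a constant $C$ such that, with probability at least $\delta/2$, we have $y\in G$ and both $a$ and $b$ lie within $C\sqrt N$ of $N/3$.

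Take such a $y$ and an integer $0\le h\le\sqrt N$. Fix $h$ of its free variables in $J$ to their outcome values. Neither the outcome nor the minimisers change, so the result lies in $G$. It has size $k+h$ and parameters $(a-h,b+h)$.

Each $y$ yields $\binom ah$ results, and each result arises at most $\binom{b+h}h$ times. Moreover,
$$\binom ah\Big/\binom{b+h}h\ge\Big(\frac{a-h}{b+h}\Big)^h\ge\big(1-O(N^{-1/2})\big)^{\sqrt N}=\Omega(1).$$
By Stirling's formula, there are $\binom{m'}k2^k=\Omega(3^{m'}/\sqrt k)$ interventions of size $k$. Summing over $a$, $b$ and $h$ gives $\mathbb E|G|=\Omega(3^{m'})$.

So a uniform element of $\{0,1,*\}^{m'}$ lies in $G$ with probability bounded away from zero. Condition on its letters outside $J$ and restrict to $J$. By Lemma 3.1, this gives a uniform random instance on $N$ variables, and membership in $G$ means that the restricted intervention is solved. ∎

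### An entropy inequality

Lemma 5.2 needs the following fact. Informally, a label cannot carry much information if it can be read both from the letters of an intervention and from its miracles, while the natural values vary.

**Lemma A.1.** *Let $u$ be uniform on a finite set $U$, and let $v$ be independent of $u$ and uniform on $\{0,1,*\}^n$. For each $j$, let $\nu_j\in\{0,1\}$ be a function of $(u,v_{<j})$, and let $d_j$ be the indicator of $v_j=1-\nu_j$. Let $E$ be a set of pairs $(u,v)$ with probability $\eta>0$, and let $q$ be a function on $E$. Assume that:*

1. *on $E$, the value of $q$ is determined by $v$, and also by $(u,d)$;*
2. *for each $v$ occurring in $E$, the functions $u\mapsto(-1)^{\nu_j(u,v)}$ are pairwise orthogonal on $U$.*

*Then the entropy of $q$, conditioned on the event $E$, is at most $100/\eta$.*

*Proof.* Let $P$ be the uniform law of $(u,v)$ and let $Q=P(\cdot\mid E)$. Entropies and expectations refer to $Q$. Write $\mathrm{KL}$ for relative entropy, and put $\kappa=\mathrm{KL}(Q\|P)=\ln(1/\eta)$. We compare three laws on $\{0,1,*\}$:

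- $\bar p_j$ is the law of $v_j$ given $(q,v_{<j})$;
- $p_j$ is the law of $v_j$ given $(q,u,v_{<j})$;
- $p'_j$ is $p_j$ with the masses of $*$ and $\nu_j$ replaced by their average.

Put $e_j(b)=(\bar p_j(b)-\bar p_j(*))^2$ and $S=\sum_j\mathbb E[e_j(0)+e_j(1)]$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(\bar p_j\|\mathrm{unif})\le3\sum_a(\bar p_j(a)-\tfrac13)^2\le3(e_j(0)+e_j(1)).$$
Since $v$ determines $q$,
$$H(q)\le n\ln3-H(v\mid q)=\sum_j\mathbb E\,\mathrm{KL}(\bar p_j\|\mathrm{unif})\le3S.\tag{2}$$

Next, $H(u,v)=\ln|U|+n\ln3-\kappa$, and so
$$\sum_j\mathbb E\,\mathrm{KL}(p_j\|\bar p_j)=I(u;v\mid q)\le\ln|U|-H(u\mid v)\le\kappa.\tag{3}$$

Since $(u,d)$ determines $q$,
$$\mathbb E\,\mathrm{KL}(p_j\|p'_j)=Q(d_j=0)\ln2-H(v_j\mid q,u,v_{<j},d_j)\le Q(d_j=0)\ln2-H(v_j\mid u,d,v_{<j}).$$
Let $z$ be the number of zeros in $d$. Under $P$, given $(u,d)$, the word $v$ is uniform on $2^z$ possibilities. Summing over $j$ and using the chain rule for relative entropy, we get
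$$\sum_j\mathbb E\,\mathrm{KL}(p_j\|p'_j)\le\mathbb E[z]\ln2-H(v\mid u,d)=\mathbb E\,\mathrm{KL}(Q_{v\mid u,d}\|P_{v\mid u,d})\le\kappa.\tag{4}$$

As $p'_j(*)=p'_j(\nu_j)$, Pinsker's inequality gives
$$e_j(\nu_j)\le\|\bar p_j-p'_j\|_1^2\le4\,\mathrm{KL}(p_j\|\bar p_j)+4\,\mathrm{KL}(p_j\|p'_j).$$
By (3) and (4), $\sum_j\mathbb E\,e_j(\nu_j)\le8\kappa$.

Put $w_j=e_j(0)-e_j(1)$, which is a function of $v$, and let $X=\sum_j(-1)^{\nu_j}w_j$. The identity $e_j(0)+e_j(1)=2e_j(\nu_j)-(-1)^{\nu_j}w_j$ yields
$$S\le16\kappa+\mathbb E|X|.$$
Let $\pi(v)=P(E\mid v)$. By orthogonality, $\mathbb E[X^2\mid v]\le\sum_jw_j^2/\pi(v)$. We also have $w_j^2\le e_j(0)+e_j(1)$ and $\mathbb E[1/\pi(v)]\le1/\eta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|X|\le\sqrt{S/\eta}\le S/2+1/(2\eta).$$
Thus $S\le32\kappa+1/\eta\le33/\eta$, and (2) completes the proof. ∎

### Proof of Lemma 5.2

We choose an integer $L$ large in terms of $\eta$, then $T$ large in terms of $L$, and finally $\zeta$ small in terms of both. Suppose that $I(r(y);y_{\le T}\mid\Theta)<\zeta$.

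*Step 1: coarsening the ranks.* For each value of $\Theta$, split the rank values into at most $2L$ consecutive *buckets*. Each quantile of $r(y)$ at a level $1/L,2/L,\dots,1$ forms a bucket by itself. The values below the first quantile form a bucket, and so do the values strictly between two successive quantiles.

Call a bucket *light* if it has probability at most $1/L$ given $\Theta$. A bucket that is not light consists of a single value. Let $q(y)$ be the bucket of $r(y)$.

*Step 2: influences.* Let $\mathrm{Inf}_j$ be the probability, over $\Theta$ and $y$, that $q$ is not constant on $y^{j\to0}$, $y^{j\to1}$ and $y^{j\to*}$.

Fix $\Theta$ and a threshold $\theta$, and let $h(y)$ be the indicator of $r(y)\le\theta$. Since $r(y)$ is a minimum,
$$h(y^{j\to*})=\max\big(h(y^{j\to0}),h(y^{j\to1})\big).$$
Let $\xi_j=2$ if $y_j=*$, and $\xi_j=-1$ otherwise. The probability that $h$ is not constant on the three interventions is
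$$\mathbb E\big[2h(y^{j\to*})-h(y^{j\to0})-h(y^{j\to1})\big]=3\,\mathbb E[h\xi_j].$$

The $\xi_j$ are independent, with mean 0 and variance 2. By Bessel's inequality, the squares of these probabilities sum to at most $18\operatorname{Var}h\le9/2$. Over $j\le T$ they sum to at most $18\operatorname{Var}\mathbb E[h\mid y_{\le T}]$, which by Pinsker's inequality is at most $9\,I(r(y);y_{\le T})$.

The bucket is determined by at most $2L$ such indicators. The triangle inequality, followed by Jensen's inequality over $\Theta$, gives
$$\sum_j\mathrm{Inf}_j^2\le18L^2,\qquad\sum_{j\le T}\mathrm{Inf}_j^2\le36L^2\zeta.$$

*Step 3: resampling.* Form a random set $Z$ by including each $j$ independently with probability $\sigma_j$, where $\sigma_j=1$ for $j\le T$ and $\sigma_j=j^{-2/3}$ for $j>T$. Obtain $y'$ from $y$ by resampling the letters in $Z$. Changing these letters one at a time, and applying the Cauchy–Schwarz inequality, we find
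$$\Pr[q(y)\ne q(y')]\le\sum_j\sigma_j\mathrm{Inf}_j\le6L\sqrt{T\zeta}+8LT^{-1/6}\le1/L.\tag{5}$$
The last inequality holds by the choice of $T$ and $\zeta$.

Let $F$ be the free set of $y$, and let $\Gamma=(\Theta,Z,F\cap Z,y'_Z)$. Given $\Gamma$, the words $u=y_{Z\setminus F}$ and $v=y_{[N]\setminus Z}$ are independent and uniform, over the alphabets $\{0,1\}$ and $\{0,1,*\}$ respectively. Moreover, $q(y')$ is a function $\bar q(v)$. Let $\mu$ be the probability, given $\Gamma$ and $v$, that an independent copy $v^\circ$ of $v$ has $\bar q(v^\circ)=\bar q(v)$.

*Step 4: four unlikely events.*

(a) *The buckets $q(y)$ and $q(y')$ differ.* By (5), this has probability at most $1/L$.

(b) *The intervention $y$ is solved and $q(y)$ is not light.* If such a $y$ has a free variable $j\le T$, then fixing $j$ to $1-s_j(y)$ strictly raises the rank. This changes the bucket, since the bucket is a single value. The probability is thus at most $(2/3)^T+\sum_{j\le T}\mathrm{Inf}_j\le2/L$.

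(c) *The bucket $q(y')$ is light and $\mu>L^{-1/2}$.* Resampling the letters in $Z$ turns $(y'_Z,v^\circ)$ into a uniform intervention independent of $\Theta$ and $y'$. By (5), the resampling changes the bucket with probability at most $1/L$. The new intervention falls into any given light bucket with probability at most $1/L$. Hence $\mathbb E[\mu\,\mathbf 1_{q(y')\text{ light}}]\le2/L$, and by Markov's inequality the event has probability at most $2L^{-1/2}$.

(d) *Two indices $j<j'$ outside $Z$ satisfy $b^F_{ji}=b^F_{j'i}$ for all $i\in Z\setminus F$.* Here $j'>T$. Given $Z$ and $F$, Lemma 2.1 bounds the probability for one pair by $2^{-|(Z\setminus F)\cap[j'-1]|}$. The expectation of this bound is
$$\prod_{i<j'}(1-\sigma_i/3)\le\exp\Big(-\frac13\sum_{i<j'}i^{-2/3}\Big)\le e^{1-(j')^{1/3}}.$$
So the event has probability at most $\sum_{j'>T}j'e^{1-(j')^{1/3}}$, which is at most $1/L$ for large $T$.

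*Step 5: the contradiction.* For large $L$, the four events have total probability at most $\eta/2$. Let $E$ be the event that $y$ is solved and none of them occurs. Fix a value of $\Gamma$ for which $E$ has conditional probability at least $\eta/2$. We apply Lemma A.1 to $u$, $v$ and the natural values of the variables outside $Z$.

By (a), $q(y)=\bar q(v)$ on $E$. As $y$ is solved, $q(y)$ is also the bucket of $r(s(y))$. The outcome $s(y)$ is determined by $u$ and the miracles outside $Z$, so the first assumption holds.

By (d) and Lemma 2.1, for each $v$ occurring in $E$ the functions $u\mapsto(-1)^{\nu_j}$ are, up to sign, distinct characters of $\{0,1\}^{Z\setminus F}$. So the second assumption holds, and the entropy of $q(y)$ given $E$ is at most $200/\eta$.

On the other hand, (a), (b) and (c) imply that $\mu\le L^{-1/2}$ on $E$. Given $E$, every value of $q(y)$ therefore has probability at most $2/(\eta\sqrt L)$, and the entropy is at least $\ln(\eta\sqrt L/2)$. For $L$ large in terms of $\eta$, this is a contradiction. ∎
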